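# Exact Orders of Convergence of the Recursive Smith–Powell Algorithm on Open Sets of Initial Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The speed of the Recursive Smith–Powell algorithm, the conjugate direction method behind several hybrid source-seeking controllers, is considered. We study it with exact line minimizations and no restarts, on a smooth strongly convex function of $n\ge2$ variables with nonzero third derivative at the minimizer. For every such function, there is an open set of initial points and directions from which the order of convergence is exactly the positive root of $\omega^n=2\omega+2$. In the plane this root is $1+\sqrt3$, and no run has a lower order. In three variables the root is $1.769\ldots$, but the same function has a second open set of initial conditions with exact order $\sqrt{1+\sqrt3}=1.652\ldots$.

## 1 Introduction

This paper asks how fast the Recursive Smith–Powell (RSP) algorithm converges when the cost function is not quadratic. The algorithm, due to Smith (1962) and Powell (1964), minimizes along $n$ stored directions and then replaces the oldest one by the total displacement. It needs no derivatives and, unless it degenerates, it minimizes a strictly convex quadratic in finitely many steps.

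Mayhew et al. (2007) turned the RSP into a hybrid controller that steers a vehicle to a source. Melis et al. (2019) extended that design to $n$ dimensions and non-quadratic costs, using shrinking step sizes and a determinant test on the directions. Their analysis concerns stability and robustness. It uses the independence of the directions but not their conjugacy, so it does not show what updating them achieves.

Earlier work on the method itself deals mainly with safeguards against linear dependence; see Zangwill (1967), Brent (1973) and Coope and Price (2000). The closest result is that of Toint and Callier (1977). For a class containing the safeguarded procedures of Powell and Zangwill, and under hypotheses on the run, they obtain asymptotically conjugate directions and superlinear convergence. Among gradient methods, restarted conjugate gradients converge $n$-step quadratically (Cohen, 1972), and the Q-order of BFGS with exact line search can be one (Liu et al., 2026). We know of no exact order for the RSP.

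Quadratic termination suggests that the error is squared about once in $n$ cycles. We show that, if the third derivative at the minimizer is nonzero, then on an open set of initial conditions the errors satisfy
$$r_{k+n}\asymp r_{k+1}^2\,r_k^2 .$$
So $n$ cycles raise the error to a power greater than four, and this power tends to four as $n$ grows. Independence of the directions is part of the conclusion. We then show that this behavior gives the worst-case order in the plane, while in three variables it coexists with a second, slower one. All results concern exact line minimizations.

*Notation:* $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean norm and inner product. For positive quantities, $a\asymp b$ means that $a/b$ lies between two positive constants. The letter $C$ denotes a constant that may change between occurrences. For $n\ge2$, $\omega_n$ is the positive root of
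$$\omega^n=2\omega+2 .$$
Thus $\omega_2=1+\sqrt3$, $\omega_3=1.769\ldots$, $\omega_4=1.494\ldots$, and $\omega_n^n\to4$.

## 2 Problem Formulation

**Problem 1.** *Determine the order at which the RSP iterates $x_k$ approach the minimizer $x^\star$ of a function $f:\mathbb R^n\to\mathbb R$, $n\ge2$.*

We use the following assumptions:

- **(A0)** $f$ is of class $C^\infty$ and strongly convex;
- **(A1)** the symmetric trilinear form $T:=\nabla^3f(x^\star)$ is not zero.

The algorithm commutes with affine changes of variables, so we normalize
$$x^\star=0,\qquad f(0)=0,\qquad \nabla^2f(0)=I .$$
Conjugacy at the minimizer then means orthogonality.

Put $r_k:=\|x_k\|$. A convergent run has *order* $\omega$ if $(\ln(1/r_k))^{1/k}\to\omega$. It has *order at least* $\omega$ if the lower limit is at least $\omega$.

## 3 The RSP Algorithm

An *initial condition* consists of a point $x_\circ$ and linearly independent directions $d_{1-n},\dots,d_0$, which are first scaled to unit length.

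> **Alg. 1.** Minimize $f$ from $x_\circ$ along $d_0$, obtaining $x_0$. For $k=0,1,\dots$, perform *cycle* $k$:
>
> 1. From $x_k$, minimize successively along $d_{k-n+1},\dots,d_k$, obtaining $y_k$. Stop if $y_k=x_k$.
> 2. Set $d_{k+1}=(x_k-y_k)/\|x_k-y_k\|$.
> 3. From $y_k$, minimize along $d_{k+1}$, obtaining $x_{k+1}$.

We call Step 1 the *sweep*. Both $x_k$ and $y_k$ minimize $f$ along $d_k$. For $f=\|x\|^2/2$, the Parallel Subspace Property shows that $d_0,\dots,d_{n-1}$ are orthonormal and $x_{n-1}=0$, provided the run has not stopped earlier (Powell, 1964).

A run is *uniformly independent* if
$$\inf_k|\det(d_{k-n+1},\dots,d_k)|>0.$$
It is *asymptotically conjugate* if, for $i=1,\dots,n$, the lines $\mathbb R d_{i+jn}$ converge as $j\to\infty$ to $n$ mutually orthogonal lines.

**Remark 1.** A test on the absolute determinant of the unit directions, with a small enough threshold, leaves a uniformly independent run unchanged. The hybrid implementation of Melis et al. (2019) instead tests the unnormalized displacement. When the iterates converge to a point, that test eventually rejects every new direction. Our results describe the direction update when it stays active, and not the tail of that controller.

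## 4 Convergence Analysis

**Theorem 1.** *Let (A0) and (A1) hold. There is a nonempty open set of initial conditions, containing starting points arbitrarily close to $x^\star$, from which Alg. 1 never stops and:*

1. *the run is uniformly independent and asymptotically conjugate;*
2. *the ratio $r_{k+n}/(r_{k+1}^2r_k^2)$ has a finite positive limit along each residue class of $k$ modulo $n(n+1)$;*
3. *$\omega_n^{-k}\ln(1/r_k)$ has a finite positive limit.*

*In particular, the order is $\omega_n$, and $\ln r_{k+1}/\ln r_k\to\omega_n$.*

The proof constructs a trapping region in which the error is almost parallel to the oldest direction, and its components along the newer directions are successively smaller. The main issue is to exclude cancellations in these components for all time. We show that their leading coefficients are governed by $n+1$ points on a projective line. Up to a summable error and a projective transformation, a cycle only relabels these points, so they never collide. The same relabeling underlies the periodicity of Coxeter's frieze patterns (Coxeter, 1971; Morier-Genoud, 2015, Section 1.8). All proofs are in the Appendix.

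The next result bounds the order from below. Its first item is the expected consequence of quadratic termination and is included for comparison.

**Theorem 2.** *Let (A0) hold, and consider a run that never stops.*

1. *If the run is uniformly independent, then $r_k\to0$ and $r_{k+n-1}\le Cr_k^2$. Its order is at least $2^{1/(n-1)}$.*
2. *If $n=2$, the run is uniformly independent and $r_{k+2}\le Cr_{k+1}^2r_k^2$. Its order is at least $1+\sqrt3$.*

*For $n=2$, a run can stop only at $x^\star$.*

**Remark 2.** Fix any $f$ satisfying (A0) and (A1). The best order that can be guaranteed for its uniformly independent runs lies in $[2^{1/(n-1)},\omega_n]$, and it equals $1+\sqrt3$ when $n=2$. A cycle has $n+1$ line minimizations. Hence, in the worst case over these runs, doubling the number of correct digits asymptotically takes $\Theta(n^2)$ line minimizations.

## 5 About the Three-Dimensional Case

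In the construction for Theorem 1, the initial directions become more nearly conjugate as the starting point approaches $x^\star$. It is also natural to fix the directions and move only the starting point. For $n=3$ this produces a different order.

Define $m_0=m_1=1$ and, for $j\ge1$,
$$m_{2j}=2m_{2j-1},\qquad m_{2j+1}=m_{2j}+m_{2j-2}.$$
The sequence begins $1,1,2,3,6,8,16,22,44,60$.

**Theorem 3.** *Let $n=3$ and let (A0) and (A1) hold. For $q=(\xi,d_{-2},d_{-1},d_0)\in\mathbb R^{12}$ and $h>0$, consider the run from $x_\circ=h\xi$ with the given directions.*

1. *There are a nonempty open set $\mathcal Q$ and $h_0>0$ such that, for all $q\in\mathcal Q$ and $0<h<h_0$, the run never stops, is uniformly independent and is asymptotically conjugate. Moreover, $r_{2j+2}\asymp r_{2j+1}^2$, and $(1+\sqrt3)^{-j}\ln(1/r_{2j})$ has a finite positive limit. The order is therefore $\sqrt{1+\sqrt3}$.*
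2. *For almost every $q$ and every fixed $k$, the ratio $r_k/h^{m_k}$ has a finite positive limit as $h\to0$.*

**Remark 3.** By Theorems 1 and 3, the cost function does not determine the order, even after a null set of initial conditions is discarded. In both cases the directions become conjugate in the limit.

**Remark 4.** Item 2 concerns each fixed number of cycles. We do not prove that almost every $q$ has the infinite-time behavior of item 1.

## 6 Conclusion

For smooth strongly convex costs with nonzero third derivative at the minimizer, the RSP with exact line minimizations has order $\omega_n$ on an open set of initial conditions. This is the worst-case order in the plane. In three variables, a second open set has order $\sqrt{1+\sqrt3}$. Two questions remain open: the order for fixed generic directions when $n\ge4$, and how fast the step size of a discrete line minimization must shrink to retain these orders.

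## Appendix

### Preliminary estimates

On a fixed sublevel set, $f(x)\asymp\|x\|^2$ and $\|\nabla f(x)\|\asymp\|x\|$. Hence every point with cost at most $f(x)$ has norm $O(\|x\|)$. Also
$$\nabla f(z)=z+\tfrac12T(\cdot,z,z)+O(\|z\|^3).$$
If $z$ minimizes $f$ along a unit direction $d$, it follows that
$$\langle z,d\rangle=-\tfrac12T(d,z,z)+O(\|z\|^3).\tag{1}$$
Consequently, a line minimization from an arbitrary point $z$ returns $z-td$ with
$$t=\langle z,d\rangle+O(\|z\|^2).\tag{2}$$

When studying one cycle, we write the state as $(x;d_1,\dots,d_n)$, oldest direction first, where $x$ minimizes $f$ along $d_n$. Put $r=\|x\|$ and $G_{ij}=\langle d_i,d_j\rangle$. The sweep ends at $y=x-\sum_jt_jd_j$, and
$$t_i=\langle x,d_i\rangle-\sum_{j<i}G_{ij}t_j+O(r^2),\tag{3}$$
$$\langle\nabla f(y),d_i\rangle=-\sum_{j>i}\big(G_{ij}+O(r)\big)t_j .\tag{4}$$
Here (3) follows from (2). For (4), the derivative along $d_i$ vanishes after step $i$, and the Hessian is $I+O(r)$ along the remaining steps.

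Given a small parameter $\varepsilon$, we write $a\simeq b$ for $a=b(1+O(\varepsilon))$. We repeatedly use that, if $G=I+O(\varepsilon)$, every vector $z$ equals $\sum_i\langle z,d_i\rangle d_i+O(\varepsilon\|z\|)$.

Call a list of unit directions *$\kappa$-admissible* if
$$|T(d_i,d_{i+1},d_{i+1})|\ge\kappa\quad(i<n),\qquad |T(d_n,d_1,d_1)|\ge\kappa.$$
This property is invariant under sign changes and cyclic shifts.

**Lemma 1.** *Under (A1), some orthonormal basis is $2\kappa$-admissible for some $\kappa>0$.*

*Proof.* Suppose $T(u,v,v)=0$ for every orthonormal pair. Then $T(v,v,v)$ is constant on the unit sphere. Being odd, it vanishes, contrary to (A1). So each of the $n$ trilinear expressions above is a nonzero analytic function on the connected manifold $SO(n)$. Their product is therefore not identically zero. ∎

**Lemma 2.** *Let $R_k\to\infty$, and suppose $e_k:=R_{k+n}-2R_{k+1}-2R_k\ge-C$. Then $\liminf R_k/\omega_n^k>0$. If also $e_k=O(\nu^k)$ with $0<\nu<\omega_n$, then $R_k/\omega_n^k$ has a finite limit.*

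*Proof.* The sequence $S_k=R_k-C/3$ is eventually positive and satisfies $S_{k+n}\ge2S_{k+1}+2S_k$. By induction, it eventually dominates a positive multiple of $\omega_n^k$.

If $z^n=2z+2$ and $|z|\ge\omega_n$, then $|z|^n\le2|z|+2\le|z|^n$, and equality forces $z=\omega_n$. This root is simple. The second assertion now follows by variation of constants, since $\sum_k|e_k|\omega_n^{-k}<\infty$. ∎

### Proof of Theorem 1

Consider a state for which $r$, $p:=G_{1n}$ and all $c_i:=\langle x,d_i\rangle/r$ are nonzero. The sizes of these quantities are described by
$$\beta_0=|p|,\qquad \beta_i=|c_{i+1}/c_i|\quad(1\le i<n),\qquad \beta_n=\beta_0^2\beta_1^2,$$
$$\rho_i=\beta_{i+1}/\beta_i\quad(0\le i<n),\qquad \gamma=\max_{i<j<n}\frac{|G_{ij}|}{|pc_i|},$$
with $\gamma=0$ if $n=2$. Their leading coefficients are described by
$$\zeta_i=\frac{G_{in}c_1}{p\,c_i}\quad(i<n),\qquad \zeta_n=0.$$

Let $\mathcal Z=\{\zeta:1=\zeta_1>\zeta_2>\dots>\zeta_n=0\}$, and define $F:\mathcal Z\to\mathcal Z$ by
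$$F(\zeta)_{i-1}=\frac{1-\zeta_2}{1-\zeta_i}\quad(2\le i\le n),\qquad F(\zeta)_n=0 .$$
This map shifts the list $(\zeta_1,\dots,\zeta_n,\infty)$ cyclically and applies the Möbius transformation $t\mapsto(1-\zeta_2)/(1-t)$. After $n+1$ steps the labels return to their places, and the composite transformation fixes $1$, $0$ and $\infty$. Hence
$$F^{n+1}=\mathrm{id}.\tag{5}$$

Primes will refer to the next state $(x';d_2,\dots,d_{n+1})$, with its directions renumbered from $1$ to $n$.

**Lemma 3.** *Fix $\kappa>0$ and a compact set $\mathcal K\subset\mathcal Z$. Suppose that the directions are $\kappa$-admissible, $\zeta\in\mathcal K$, and*
$$r,\ \gamma,\ \beta_0,\ \rho_0,\dots,\rho_{n-1}\le\varepsilon.$$
*If $\varepsilon$ is small enough, the primed quantities are well defined, and*
$$G=I+O(\varepsilon),\quad |c_1|\simeq1,\quad |c_n|\simeq\tfrac r2|T(d_n,d_1,d_1)|,\quad d_{n+1}=\pm d_1+O(\varepsilon),\tag{6}$$
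$$\langle d_{n+1},d_i\rangle\simeq c_i,\qquad \langle x',d_i\rangle\simeq-p^2(1-\zeta_i)\langle x,d_i\rangle\qquad(2\le i\le n),\tag{7}$$
$$r'\simeq rp^2(1-\zeta_2)|c_2|,\qquad \zeta'=F(\zeta)+O(\varepsilon),\tag{8}$$
$$\gamma'\le C\beta_0,\quad \beta_0'\le C\rho_0\beta_0,\quad \rho_i'\le C\rho_{i+1}\ (i\le n-2),\quad \rho_{n-1}'\le C\rho_0^2\rho_1^2 .\tag{9}$$
*The constants and the bound on $\varepsilon$ depend only on $f$, $\kappa$ and $\mathcal K$.*

*Proof.* The hypotheses give $|c_{i+1}|\le\varepsilon|pc_i|$ for $i<n$. Thus $|G_{in}|\le|p|$ for $i<n$, and $G=I+O(\varepsilon)$. After changing the sign of $d_1$ if necessary, $x/r=d_1+O(\varepsilon)$. Equation (1) gives the estimate for $c_n$ in (6). Therefore
$$r\le C|c_n|\le C\varepsilon|pc_i|\qquad(i<n).\tag{10}$$

*The sweep.* By (3) and (10),
$$t_1\simeq r,\qquad t_j=O(\varepsilon|p|r)\quad(1<j<n),\qquad t_n\simeq-pr .$$
Insert these into (4), with $i<n$. For $j<n$, the coefficient of $t_j$ is $O(\varepsilon|pc_i|)$. For $j=n$, it is $G_{in}+O(r)\simeq\zeta_ipc_i$. Hence
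$$\langle\nabla f(y),d_i\rangle=rp^2c_i\big(\zeta_i+O(\varepsilon)\big).$$
This also holds for $i=n$, where the left side is zero. It follows that $\|y\|=O(rp^2)$, so replacing $\nabla f(y)$ by $y$ causes an error $O(r^2p^4)$. Since $r\le C|c_i|$ for every $i$, we obtain
$$\langle y,d_i\rangle=rp^2c_i\big(\zeta_i+O(\varepsilon)\big)\qquad(1\le i\le n).\tag{11}$$

*The new direction.* By (11), $\|x-y\|\simeq r$, $\langle d_{n+1},d_i\rangle\simeq c_i$ and $d_{n+1}=d_1+O(\varepsilon)$. By (2), $x'=y-td_{n+1}$ with $t\simeq rp^2$. Consequently
$$\langle x',d_i\rangle=rp^2c_i\big(\zeta_i-1+O(\varepsilon)\big).$$
For $i\ge2$, the factor $1-\zeta_i$ is bounded away from zero on $\mathcal K$. This proves (6) and (7).

*The new state.* Its Gram matrix is $I+O(\varepsilon)$, and $\langle x',d_{n+1}\rangle=O(r'^2)$ by (1). So (7) gives $x'/r'=\pm d_2+O(\varepsilon)$ and the formula for $r'$. Substituting (7) into the definition of $\zeta'$ completes (8).

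Next,
$$p'\simeq c_2,\qquad |c'_{i-1}|\asymp|c_i/c_2|\quad(2\le i\le n),\qquad |c_n'|\asymp r'.$$
The last relation uses (1) and $|T(d_1,d_2,d_2)|\ge\kappa$. Thus $\beta_i'\asymp\beta_{i+1}$ for $0\le i\le n-2$. Moreover,
$$\beta'_{n-1}\asymp\frac{r'|c_2|}{|c_n|}\asymp p^2c_2^2\asymp\beta_n,\qquad \beta_n'\asymp\beta_1^2\beta_2^2.$$
These relations give the last three bounds in (9). Finally, for $2\le i<j\le n$ we have $|G_{ij}|\le C|pc_i|$ and $|p'c'_{i-1}|\asymp|c_i|$. Hence $\gamma'\le C\beta_0$. ∎

We now prove the theorem in three steps.

*Step 1: a trapping region.* Take a basis $e_1,\dots,e_n$ and $\kappa$ from Lemma 1. Fix $\bar\zeta\in\mathcal Z$, and let $\mathcal K$ be a compact neighborhood in $\mathcal Z$ of its finite $F$-orbit. With $C\ge1$ as in (9), put $L=2C$ and
$$V=\max\{r,\ \gamma,\ L\beta_0,\ \rho_0,\ L\rho_1,\dots,L^{n-1}\rho_{n-1}\}.$$
Lemma 3 with $\varepsilon=V$ gives $V'\le V/2$ when $V$ is small.

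Suppose that at cycle $0$ the directions are close to $e_1,\dots,e_n$, that $\zeta(0)$ is close to $\bar\zeta$, and that $V_0$ is small. As long as the lemma applies,
$$V_k\le2^{-k}V_0,\qquad d_{k+1}=\pm d_{k+1-n}+O(V_k),$$
$$F^{-k-1}\zeta(k+1)-F^{-k}\zeta(k)=O(V_k).$$
The last bound is uniform in $k$ because, by (5), there are only finitely many maps $F^{-k}$, each smooth on $\mathcal Z$.

The errors sum to $O(V_0)$. By induction, the directions remain $\kappa$-admissible and $\zeta(k)$ remains in $\mathcal K$ for all $k$. This proves item 1 and shows that $r_k\to0$. It also shows that $\zeta(k)$ converges in $\mathcal K$ along each residue class modulo $n+1$.

*Step 2: the region is not empty.* For small $h>0$, put $b_i=h^{\omega_n^i}$ for $0\le i\le n$, so that $b_n=b_0^2b_1^2$. Set $W_1=1$ and $W_{i+1}=b_iW_i$ for $1\le i<n$.

Take $d_i=e_i$ for $i<n$. Let $d_n$ be the unit vector with $\langle d_n,e_n\rangle>0$ and $\langle d_n,e_i\rangle=b_0\bar\zeta_iW_i$ for $i<n$. Consider
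$$x=W_n\Big(\sum_{i<n}W_ie_i+\lambda e_n\Big).$$
As $h\to0$, $W_n^{-1}\langle\nabla f(x),d_n\rangle\to\lambda$ uniformly for $|\lambda|\le1$. Hence, for some $\lambda=o(1)$, the point $x$ minimizes $f$ along $d_n$.

For this state, $\zeta=\bar\zeta$, $\gamma=0$, $r\asymp W_n$, and $c_i\asymp W_i$ for $i<n$. By (1), also $|c_n|\asymp W_n$. Thus $\beta_i\asymp b_i$ for all $i$, and $V\to0$ as $h\to0$.

The state at cycle $0$ depends continuously on the initial condition, and the requirements of Step 1 are open. This gives the open set in the theorem.

*Step 3: the error law.* Write $a_k\doteq b_k$ if $a_k/b_k$ has a finite positive limit along each residue class modulo $n(n+1)$. Let $p_k$ be the value of $|p|$ at cycle $k$, and put $\Pi_k=p_k\cdots p_{k+n-2}$.

By (7) and (8), $r_{k+1}\doteq r_kp_k^2p_{k+1}$. Therefore
$$r_{k+n-1}\doteq r_k\,\Pi_k^2\,\Pi_{k+1}.\tag{12}$$
Now follow the component along $d_k$. By (6), $|\langle x_k,d_k\rangle|\doteq r_k^2$. After $n-1$ cycles $d_k$ is the oldest direction, so $|\langle x_{k+n-1},d_k\rangle|\doteq r_{k+n-1}$. Applying (7) in each of these cycles gives
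$$r_{k+n-1}\doteq r_k^2\,\Pi_k^2.\tag{13}$$
Comparing (12) and (13) yields $\Pi_{k+1}\doteq r_k$. Equation (13) at index $k+1$ then reads $r_{k+n}\doteq r_{k+1}^2r_k^2$, which is item 2. Item 3 follows from Lemma 2 with $R_k=\ln(1/r_k)$. ∎

### Proof of Theorem 2

*Item 1.* In a sweep, strong convexity gives $\sum_jt_j^2\le C(f(x)-f(y))$. Also $|\langle\nabla f(x),d_i\rangle|\le C\sum_{j\le i}|t_j|$. By uniform independence,
$$r^2\le C\big(f(x)-f(y)\big).$$
So $f(x_k)$ decreases geometrically to zero. Since $f(x)-f(y)\le Cr\|x-y\|$, we also have $\|x_k-y_k\|\asymp r_k$. Hence $x_{k+1}$ is an affine combination of $x_k$ and $y_k$ with bounded coefficients.

Fix $k$. By (1), $\langle x_k,d_k\rangle=O(r_k^2)$. Let $k\le j\le k+n-2$, and suppose that $x_k,\dots,x_j$ and $y_k,\dots,y_{j-1}$ all have inner product $O(r_k^2)$ with $d_k$. Then
$$\langle d_l,d_k\rangle=O(r_k^2/r_{l-1})\qquad(k<l\le j).$$
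The steps of cycle $j$ are $O(r_j)$, and $r_j=O(r_{l-1})$. Thus (4) gives $\langle y_j,d_k\rangle=O(r_k^2)$, and the same bound follows for $x_{j+1}$.

Applying this induction to each of $d_k,\dots,d_{k+n-1}$ shows that all of them have inner product $O(r_k^2)$ with $x_{k+n-1}$. Uniform independence gives $r_{k+n-1}\le Cr_k^2$, and iteration gives the bound on the order.

*Item 2.* Since $\langle\nabla f(x_k)-\nabla f(y_k),d_k\rangle=0$, we have $\langle\bar Hd_{k+1},d_k\rangle=0$, where $\bar H$ is the average Hessian on $[x_k,y_k]$. These matrices are bounded and uniformly positive definite, so the angle between the two lines is bounded away from zero. For $n=2$ this is uniform independence. If the run stops, all steps of the last sweep vanish by strict convexity, so the gradient is zero.

Moreover, $\bar H=I+O(r_k)$ gives $\langle d_k,d_{k+1}\rangle=O(r_k)$. In cycle $k+1$, equations (1) and (3) give $t_2=O(r_kr_{k+1})$. Then (4) gives $\|y_{k+1}\|=O(r_k^2r_{k+1})$.

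The final step of that cycle has length $O(\|y_{k+1}\|)$, and $\langle d_{k+1},d_{k+2}\rangle=O(r_{k+1})$. As in (4),
$$\langle\nabla f(x_{k+2}),d_{k+1}\rangle=O(r_{k+1}\|y_{k+1}\|),\qquad \langle\nabla f(x_{k+2}),d_{k+2}\rangle=0.$$
Thus $r_{k+2}\le Cr_{k+1}^2r_k^2$, and Lemma 2 bounds the order. ∎

### Proof of Theorem 3

Here a cancellation occurs in every second cycle, so we treat two cycles together. Write the state as $(x;u,v,w)$, and put
$$r=\|x\|,\quad \sigma=\frac{|\langle x,v\rangle|}{r},\quad a=|\langle u,v\rangle|,\quad b=|\langle v,w\rangle|+r,\quad g=|\langle u,w\rangle|+b .$$
Consider the conditions
$$0<\sigma\le\varepsilon,\quad a\le\varepsilon\sigma^{10},\quad 0<r\le a^2,\quad g\sigma\le a,\quad bg\le\varepsilon a^2\sigma^5.\tag{14}$$
Denote the next two states by $(\tilde x;v,w,d)$ and $(x';w,d,d')$. Primes now refer to the second of these.

**Lemma 4.** *Suppose $(u,v,w)$ is $\kappa$-admissible and (14) holds with $\varepsilon$ small enough. Then $d=\pm u+O(\varepsilon)$, $d'=\pm v+O(\varepsilon)$, and*
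$$\|\tilde x\|\asymp\sigma^2ar,\qquad r'\asymp\|\tilde x\|^2,\qquad a'\asymp r,\qquad \sigma'\asymp\sigma^2 .\tag{15}$$
*The primed state satisfies (14) with $\varepsilon/2$. The constants and the bound on $\varepsilon$ depend only on $f$ and $\kappa$.*

*Proof.* All off-diagonal Gram entries are at most $\varepsilon\sigma^9$ in absolute value, and $\langle x,w\rangle=O(r^2)$. Choose the signs of $u$ and $v$ so that $x/r=u+O(\sigma)$ and $\langle x,v\rangle=\sigma r$.

*First cycle.* By (3), $t_2\simeq\sigma r$ and $t_3=O(gr)$. Since $g^2\le\varepsilon a\sigma$, equation (4) gives
$$|\langle\nabla f(y),u\rangle|\simeq a\sigma r,\qquad \langle\nabla f(y),v\rangle=O(bgr),\qquad \langle\nabla f(y),w\rangle=0 .$$
Thus $\ell:=\|y\|\simeq a\sigma r$.

Put $\delta=\varepsilon a\sigma^4$. By (14), $bgr=O(\delta\ell)$, $\ell=O(\delta)$ and $b^2\le\delta$. For a suitably oriented unit vector $e$ orthogonal to $v$ and $w$, we therefore have
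$$y=\ell e+O(\delta\ell),\qquad e=\pm u+O(\varepsilon).$$
By (1), the direction $d=(x-y)/\|x-y\|$ satisfies
$$d=u+O(\sigma),\qquad \langle d,v\rangle\simeq\sigma,\qquad \langle d,w\rangle\simeq-\tfrac r2T(w,u,u).$$
In particular, $a'\asymp r$.

Put $\chi=\langle d,e\rangle$ and $\mu=1-\chi^2$. Then $d-\chi e=\sigma(v+O(\varepsilon))$, so $\mu\simeq\sigma^2$. By (2), $\tilde x=y-\tau d$ with $\tau=\chi\ell+O(\delta\ell)$. Using $e-\chi d=\mu e-\chi(d-\chi e)$, we obtain
$$\tilde x=\ell(e-\chi d)+O(\delta\ell)=\pm\sigma\ell\big(v+O(\varepsilon)\big).\tag{16}$$
Also $\langle\tilde x,w\rangle=\langle y,w\rangle-\tau\langle d,w\rangle=O(r\ell)$.

*Second sweep.* Let $z$ be the point reached from $\tilde x$ after minimizing along $v$ and $w$. These steps preserve the $e$-component, so $\langle z,e\rangle=\mu\ell+O(\delta\ell)$. By (3), the step along $w$ is $O(b\ell)$. By (1), it follows that $\langle z,v\rangle=O(\ell^2+b^2\ell)$ and $\langle z,w\rangle=O(\ell^2)$.

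Write the end of the sweep as $\tilde y=z-\tilde\tau d$. The preceding estimates and (2) give
$$z=\mu y+O(\delta\ell),\qquad \tilde\tau=\mu\tau+O(\delta\ell),\qquad \tilde y=\mu\tilde x+O(\delta\ell).\tag{17}$$
In particular, $\|z\|=O(\sigma^2\ell)$, $\|\tilde y\|=O(\sigma^3\ell)$ and $d'=\pm v+O(\varepsilon)$.

*The cancellation.* Write $x'=(1+\vartheta)\tilde y-\vartheta\tilde x$. By (17), the point of this line with parameter $\mu/(1-\mu)$ has norm $O(\delta\ell)$. So does the line minimizer $x'$. Since $\|\tilde x-\tilde y\|\simeq\sigma\ell$,
$$\vartheta=\frac{\mu}{1-\mu}+O(\delta/\sigma)\simeq\sigma^2 .$$
Therefore
$$x'=(1+\vartheta)z-\vartheta y-\lambda d,\qquad \lambda:=(1+\vartheta)\tilde\tau-\vartheta\tau=O(\delta\ell/\sigma).$$

Take the inner product with $w$. Both $y$ and $z$ minimize $f$ along $w$, so (1) applies to them. The contribution of $z$ is $O(\sigma^4\ell^2)$, and that of $\lambda d$ is $O(r\delta\ell/\sigma)=O(\varepsilon\sigma^2\ell^2)$. Hence
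$$\langle x',w\rangle\simeq\tfrac12\sigma^2\ell^2\,T(w,u,u).$$
Likewise, $\tilde x$ and $\tilde y$ minimize $f$ along $d$, so (1) and (16) give
$$\langle x',d\rangle\simeq\tfrac12\sigma^4\ell^2\,T(u,v,v).$$
Finally, $\langle x',d'\rangle=O(r'^2)$. Thus $r'\asymp\sigma^2\ell^2$ and $\sigma'\asymp\sigma^2$, which completes (15).

*Invariance.* The inner products of $\tilde x-\tilde y$ with $d$ and $w$ are $O(\sigma^2\ell^2)$ and $O(r\ell)$, respectively. Hence $b'=O(\sigma^2ar)$ and $g'=O(r/\sigma)$. It follows that
$$\sigma'=O(\varepsilon^2),\qquad \frac{a'}{\sigma'^{10}}=O\Big(\frac{a^2}{\sigma^{20}}\Big)=O(\varepsilon^2),\qquad \frac{r'}{a'^2}=O(\sigma^4a^2),$$
$$\frac{g'\sigma'}{a'}=O(\sigma),\qquad \frac{b'g'}{a'^2\sigma'^5}=O\Big(\frac a{\sigma^9}\Big)=O(\varepsilon^2).$$
For small $\varepsilon$, these imply (14) with $\varepsilon/2$. ∎

*Step 1: reaching (14) from fixed directions.* Let $(u,v,w)$ now be an orthonormal basis from Lemma 1, and fix a small $\varepsilon$. Abbreviate $T(u,v,v)$ by $T_{uvv}$, and similarly for the other components.

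For small $\alpha,\eta>0$, put $\beta=\sqrt{\alpha\eta}$. Since $\beta^2<\alpha(1-\alpha)$, the equation $2\theta^2-\beta\theta+\beta^2=\alpha(1-\alpha)$ has a real root $\theta$. Set
$$\xi=v+\beta w,\qquad P=(\theta-\beta)u+\alpha v+(\theta+\beta)w,$$
so that $\langle P,\xi-P\rangle=0$. Let $\bar q$ consist of $\xi$ and the independent directions $\xi-P$, $u+w$ and $u$.

For the cost $\|x\|^2/2$, the first two cycles from $\xi$ are
$$x_0=\xi\ \to\ P\ \to\ -\beta u+\alpha v+\beta w\ \to\ y_0=\alpha v+\beta w,\qquad d_1=v,\quad x_1=\beta w,$$
$$x_1\ \to\ \tfrac\beta2(w-u)\ \to\ \tfrac\beta2w\ \to\ y_1=\tfrac\beta2w,\qquad d_2=w,\quad x_2=0 .$$

The function $h^{-2}f(hx)$ extends smoothly to $h=0$, where it equals $\|x\|^2/2$. So the corresponding points of the run for $f$ from $h\xi$ are $h$ times those above, up to $O(h^2)$. The relations $x_1=(y_0-\alpha x_0)/(1-\alpha)$ and $x_2=2y_1-x_1$ hold with their coefficients perturbed by $O(h)$.

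Applying (1) to $x_0$ and $y_0$ gives, as $h\to0$,
$$\frac{\langle d_0,d_1\rangle}h\to-\frac{1+\alpha}2T_{uvv}-\beta T_{uvw},\qquad \frac{\langle x_1,d_0\rangle}{h^2}\to\frac{\alpha T_{uvv}-\beta^2T_{uww}}2 .$$
The last step of the second sweep is $O(h^2)$, so it changes the $d_0$-component by $O(h^3)$. Equation (1) therefore also gives
$$\frac{\langle y_1,d_0\rangle}{h^2}\to-\frac{\beta^2}8T_{uww},\qquad \frac{\langle x_1,d_1\rangle}{h^2}\to-\frac{\beta^2}2T_{vww},\qquad \frac{\langle y_1,d_1\rangle}{h^2}\to-\frac{\beta^2}8T_{vww}.$$
Consequently
$$\frac{\langle x_2,d_0\rangle}{h^2}\to-\frac\alpha2\Big(T_{uvv}-\frac\eta2T_{uww}\Big),\qquad \frac{\langle x_2,d_1\rangle}{h^2}\to\frac{\alpha\eta}4T_{vww},$$
$$\frac{\langle d_0,d_2\rangle}h\to\frac\alpha\beta\Big(T_{uvv}-\frac{3\eta}4T_{uww}\Big),\qquad \frac{\langle d_1,d_2\rangle}h\to-\frac{3\beta}4T_{vww}.$$

For the state $(x_2;d_0,d_1,d_2)$, we obtain
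$$\lim\sigma\asymp\eta,\qquad \lim\frac r{a^2}\asymp\alpha,\qquad \lim\frac{g\sigma}a\asymp\beta,\qquad \lim\frac{bg}{a^2\sigma^5}\asymp\frac\alpha{\eta^5},\qquad \lim\frac a{\sigma^{10}}=0,$$
with constants independent of small $\alpha$ and $\eta$. Choose first $\eta$ and then $\alpha$ small enough that the upper bounds in (14) hold strictly in the limit.

The first two rescaled cycles depend smoothly on $(h,q)$ near $(0,\bar q)$. At $h=0$, quadratic termination holds for all $q$ near $\bar q$. So $x_2/h^2$ and $\langle d_i,d_j\rangle/h$, for $0\le i<j\le2$, extend continuously to $h=0$. There are therefore a neighborhood $\mathcal Q$ of $\bar q$ and $h_0>0$ such that (14) holds at cycle $2$ for all $q\in\mathcal Q$ and $0<h<h_0$, with directions close to $(u,v,w)$.

*Step 2: proof of item 1.* Apply Lemma 4 repeatedly, with $\varepsilon,\varepsilon/2,\varepsilon/4,\dots$. Up to signs and cyclic shifts, the directions change by a total of $O(\varepsilon)$, so they remain $\kappa$-admissible. The run never stops, and it is uniformly independent and asymptotically conjugate.

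Let $a_j,\sigma_j$ be the values at cycle $2j$. By (15), for $j\ge1$,
$$r_{2j+1}\asymp\sigma_j^2a_jr_{2j},\qquad r_{2j+2}\asymp r_{2j+1}^2,\qquad a_{j+1}\asymp r_{2j},\qquad \sigma_{j+1}\asymp\sigma_j^2.\tag{18}$$
Thus $0\le\ln(1/\sigma_j)=O(2^j)$, and $E_j=\ln(1/r_{2j})$ satisfies
$$E_{j+1}=2E_j+2E_{j-1}+4\ln(1/\sigma_j)+O(1).$$
Since $2<1+\sqrt3$, Lemma 2 with $n=2$ proves item 1.

*Step 3: proof of item 2.* For fixed $q\in\mathcal Q$ and $h\to0$, we have $r_0\asymp r_1\asymp a_1\asymp h$, $r_2\asymp h^2$ and $\sigma_1\asymp1$. Induction in (18) gives $r_k\asymp h^{m_k}$ for each fixed $k$. Step 1 and the proof of Lemma 4 also give $\|x_k-y_k\|\asymp r_k$.

To pass to almost every $q$, allow directions of arbitrary nonzero length, which does not change the iterates. We claim that, for any fixed number of cycles and for $q$ outside a proper algebraic set:

- all points and suitably scaled directions are smooth functions of $h$ near $0$;
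- their Taylor coefficients are rational functions of $q$;
- the points vanish at $h=0$, and the directions do not.

This holds initially. A line minimization solves $\langle\nabla f(z-td),d\rangle=0$, and the derivative of the left side in $t$ at $h=t=0$ is $-\|d(0)\|^2\ne0$. The implicit function theorem and implicit differentiation show that the three properties are preserved.

Now consider a new direction $x_k-y_k$. Its coefficients of order below $m_k$ vanish on a nonempty open set of $q$. Being rational, they vanish identically. Its coefficient of order $m_k$ is not identically zero. Remove the zero set of this coefficient and use $h^{-m_k}(x_k-y_k)$ as the new direction. This proves the claim.

The same argument shows that $x_k$ vanishes to order exactly $m_k$ outside a proper algebraic set. The union of these sets over all $k$ has measure zero. ∎
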